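# Sparse Regression with Skew Noise: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Modeling skew noise can make sparse regression far more accurate than the Lasso in experiments, but existing theory does not say how large the gain can be. We determine the gain up to logarithmic factors for every log-concave noise, assuming only bounded features and a restricted eigenvalue condition. There are two answers. The first is the sample size needed when computation is unrestricted. The second is attained by a linear program that knows neither the noise nor the sparsity, and it is matched by statistical query and low-degree lower bounds. The two answers agree for every symmetric noise, but skewness separates them by a polynomial factor. For mode-invariant skew-normal noise with sparsity $s$ and sample size $N\le s^2$, the optimal squared error can be smaller than the Lasso rate by a factor of about $N/s$. Yet no algorithm making polynomially many statistical queries improves on that rate by more than logarithmic factors. This gap occurs although the design is well conditioned and the negative log-likelihood is convex.

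## 1 Introduction

The Lasso (Tibshirani, 1996) is both tractable and accurate. With $N$ observations, $P$ features, $s$ non-zero coefficients, and noise scale $\sigma$, its squared error is at most of order $\sigma^2s\log P/N$ under the restricted eigenvalue condition (Bickel et al., 2009). For normal noise, unlimited computation gives essentially nothing better.

Noise is often skewed, and a skew density has one steep side that carries additional information. Koyama et al. (2024) exploited this with an $\ell_1$ regularized likelihood based on the mode-invariant skew-normal distribution of Fujisawa & Abe (2015). In their experiments, the advantage over the Lasso grew with the skewness. Their error bound, however, is the Lasso bound multiplied by logarithms, and it treats the skewness parameter $\alpha$ as bounded. It leaves open how much skewness can help, and how much of that help a practical method can obtain.

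This paper answers both questions. For the mode-invariant skew-normal distribution, the squared $\ell_2$ errors are as follows, up to logarithmic factors and uniformly in $\alpha$.

| Method | Squared error divided by $\sigma^2s/N$ |
|---|---|
| Lasso | $1$ |
| Proposed linear program, and computational lower bounds | $\max\{(1+\alpha^2)^{-1},\ \min(1,s^2/N)\}$ |
| Best estimator with unlimited computation | $\max\{(1+\alpha^2)^{-1},\ s/N\}$ |

The last two rows differ for the following reason. With bounded features, a coefficient error of size $\delta$ can move a fraction $1/s$ of the residuals by $\sqrt s\,\delta$. Residuals that move across the steep side become conspicuous. Residuals that move away from it leave only a hole, which the other observations conceal. Under symmetric noise both directions are equally visible, whereas under skew noise locating the hole requires a search.

The paper makes three contributions.

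- We give a linear program whose regularization parameter depends only on $N$ and $P$, and we bound its sample complexity for every unknown log-concave noise (Theorem 1).
- We prove matching lower bounds for statistical query algorithms and low-degree polynomials, even when the noise is known (Theorems 3 and 4). These are theorems about restricted models of computation. For general polynomial-time algorithms they are evidence, not proof.
- We determine the sample complexity without computational restrictions (Theorem 2) and show that a gap requires asymmetry (Proposition 1).

Section 2 describes the method, and Section 3 states the general results. Section 4 evaluates them for mode-invariant skew-normal noise, and Section 5 concludes. All proofs are in the appendices.

## 2 Proposed Method

### 2.1 Skew Distribution

The noise may have any log-concave density $f$. We assume neither symmetry nor finite Fisher information. Our main example is

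$$f(y)=\frac1\sigma\phi\Big(r_\alpha\Big(\frac y\sigma\Big)\Big),\qquad r_\alpha^{-1}(v)=v+\rho_\alpha\frac{\sqrt{1+\alpha^2v^2}-1}{\alpha},\qquad \rho_\alpha=1-\frac12e^{-\alpha^2},\tag{1}$$

where $\phi$ is the standard normal density and $r_0$ is the identity. This is the family used by Koyama et al. (2024), whose Theorem 1 gives its log-concavity. Its mode is zero for every $\alpha$.

### 2.2 Problem Description

We observe

$$y_n=X_n^\top\beta^0+e_n,\qquad n=1,\dots,N,\tag{2}$$

where the $X_n\in\mathbb R^P$ are fixed, the $e_n$ are i.i.d. with density $f$, and $\beta^0$ has at most $s$ non-zero entries. An intercept is absorbed into $f$, so $\beta^0$ is the vector of slopes of the conditional mode. We write $X$ for the matrix with rows $X_n^\top$.

Throughout, $16\le s\le P$ and $L:=\log(NP)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

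**Assumption 1.** *Let $\mathcal K$ be the set of $\Delta$ such that $\|\Delta_{S^c}\|_1\le6\|\Delta_S\|_1$ for some $S$ with $|S|\le s$. We assume that $\|X_n\|_\infty\le1$ for all $n$ and that, for some $0<\kappa\le1$,*

$$\min_{a\in\mathbb R}\frac1N\sum_{n=1}^N(X_n^\top\Delta-a)^2\ge\kappa^2\|\Delta\|_2^2\qquad\text{for all }\Delta\in\mathcal K.$$

These are the design conditions of Koyama et al. (2024), stated for centered features and for all supports.

### 2.3 Optimization

For $r\in\mathbb R^N$, let $T_m(r)$ be the sum of its $m$ largest entries. Let $\mathcal M$ be the set of powers of two in $[1,N/2]$. The proposed estimator is

$$\hat\beta\in\operatorname*{argmin}_\beta\ \ell(y-X\beta)+\lambda\|\beta\|_1,\qquad \ell(r):=\sum_{m\in\mathcal M}\frac{T_m(r)+T_m(-r)}{\sqrt{Nm}},\qquad\lambda:=\frac{40L}{\sqrt N}.\tag{3}$$

The loss $\ell$ is non-negative, convex, and invariant under a common shift of the residuals. Since $T_m(r)=\min_a\{ma+\sum_n(r_n-a)_+\}$, problem (3) is a linear program with $O(P+N\log N)$ variables. Its weights give every quantile level the same random fluctuation, so the most informative level need not be identified.

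### 2.4 Related Work

The loss in (3) is a rank dispersion in the sense of Jaeckel (1972). Regularization parameters that do not depend on the noise were used by Belloni & Chernozhukov (2011) and Wang et al. (2020).

Faster rates under non-regular noise are known in other settings. Yi & Neykov (2024) studied uniform noise, including a sparse estimator for random designs. Compton & Valiant (2025) and Wang & Gao (2026) obtained adaptive Hellinger rates for a symmetric location, the latter by combining dyadic quantiles. The closest work is Compton & Schramm (2026), who attain such rates in polynomial time for dense regression with a sub-Gaussian random design and symmetric log-concave noise. Our results extend this conclusion to sparse models with deterministic designs, and they show what replaces it without symmetry.

The computational gaps in linear regression that we know of come from ill-conditioned designs (Zhang et al., 2014; Kelner et al., 2024), contamination (Brennan & Bresler, 2020), or noise that is far from log-concave (Compton & Schramm, 2026). None of these is present here. In work on oblivious outliers, errors concentrated on a few observations are excluded by a well-spreadness assumption (d'Orsi et al., 2021). We quantify their effect instead.

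## 3 Theoretical Results

### 3.1 Basic Properties of Noise

Let $f_t(y):=f(y-t)$. For $0<q\le1/2$, let $Z$ be a Bernoulli variable with mean $q$, independent of $e\sim f$. Define

$$\eta(q,t):=\frac{\mathbb V[\mathbb E[Z\mid tZ+e]]}{\mathbb V[Z]}=q(1-q)\int\frac{(f_t-f)^2}{(1-q)f+qf_t}.\tag{4}$$

This correlation ratio measures the visibility of a shift by $t$ in a fraction $q$ of the observations.

For a target error $\delta>0$, let

$$\mathcal T:=\{\pm2^j\delta:\ j=0,1,\dots,\ \ 4^{j+1}\le s\},\qquad q_t:=\frac{\delta^2}{2t^2}.$$

Then $2/s\le q_t\le1/2$ on $\mathcal T$, $|\mathcal T|\le2L$, and $\max\mathcal T>\sqrt s\,\delta/4$. All the shifts described by $(q_t,t)$ have the same mean square. The statistical and computational limits are governed by

$$\eta_{\rm st}(\delta):=\eta(1/2,\delta),\qquad\eta_{\rm co}(\delta):=\min_{t\in\mathcal T}\eta(q_t,t).$$

With $H^2(t):=\int(\sqrt{f_t}-\sqrt f)^2$, formula (4) gives

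$$\tfrac12H^2(\delta)\le\eta_{\rm st}(\delta)\le H^2(\delta),\qquad\tfrac q2H^2(t)\le\eta(q,t)\le q\,\chi^2(f_t\|f).\tag{5}$$

It also shows that $\eta(q,t)/q$ is non-increasing in $q$.

**Proposition 1.** *We always have $\eta_{\rm co}(\delta)\le\eta_{\rm st}(\delta)$. If $f$ is symmetric, then $\eta_{\rm co}(\delta)\ge\eta_{\rm st}(\delta)/8$.*

### 3.2 Convergence Rate

**Theorem 1.** *Suppose that Assumption 1 holds. For every log-concave $f$ and every $\delta>0$ satisfying*

$$N\ge C\kappa^{-6}L^5\,\frac{s}{\eta_{\rm co}(\delta)},\tag{6}$$

*every solution of (3) satisfies $\|\hat\beta-\beta^0\|_2\le7\delta/\kappa$ with probability at least $1-1/(NP)$.*

The estimator uses none of $f$, $s$, $\kappa$, and $\delta$.

### 3.3 Statistical Limit

Two of our lower bounds use the *Walsh design*. Here $P=2^d-1$, and the rows are independent copies of $((-1)^{a\cdot\xi})_{a\in\mathbb F_2^d\setminus\{0\}}$, where $\xi$ is uniform on $\mathbb F_2^d$. The features are centered and orthonormal.

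We use the following consequence of the restricted eigenvalue theorem for bounded rows of Rudelson & Zhou (2013):

> **(RZ)** Suppose that the rows are i.i.d., have entries in $[-1,1]$ and mean zero, and have covariance at least $I/2$. If $P\ge Cs$ and $N\ge Cs\log^4P$, then Assumption 1 holds with $\kappa=1/5$ with probability at least $0.99$.

To obtain this form, apply their theorem to $(1,X_n)$ with sparsity $s+1$. A vector in their cone has at least $1/7$ of its squared norm on its $s+1$ largest entries.

**Theorem 2.** *(i) There is an estimator, depending on $s$ and $\kappa$ but not on $f$ or $\delta$, for which the conclusion of Theorem 1 holds under Assumption 1 whenever $N\ge C\kappa^{-4}L^4s/\eta_{\rm st}(\delta)$.*

*(ii) Consider the Walsh design with $P\ge2s$ and known $f$. If $N\le s/(16\eta_{\rm st}(\delta))$, then every estimator has an error greater than $\delta/6$ with probability at least $1/7$ for some $s$-sparse $\beta^0$.*

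Together with Proposition 1, these theorems show that (3) has optimal sample complexity, up to logarithms, for every symmetric log-concave noise.

### 3.4 Computational Limit

A *statistical query algorithm* with sample size $N$ adaptively submits functions $\varphi$ of one observation, with values in $[0,1]$. For each query, an oracle returns $p=\mathbb E[\varphi]$ up to an error of $\max\{1/N,\sqrt{p(1-p)/N}\}$. This is the $\mathrm{VSTAT}(N)$ oracle of Feldman et al. (2017).

**Theorem 3.** *Consider the Walsh design with $P\ge s^6$ and known $f$. Let $l\ge1$ be an integer, and suppose that*

$$N\le\frac{1}{2^{l+4}\log(4s)}\cdot\frac{s}{\eta_{\rm co}(\delta)}.$$

*For every randomized algorithm making at most $P^{l/4}/4$ queries, there are an $s$-sparse $\beta^0$ and a valid oracle for which the error exceeds $\delta/3$ with probability at least $2/3$.*

Taking $2^l\asymp\log s$ gives a super-polynomial number of queries at a sample size within logarithmic factors of (6).

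The next theorem gives the same threshold in the low-degree framework (Hopkins, 2018; Kunisky et al., 2019). It allows arbitrary dependence on the outcomes.

**Theorem 4.** *Let $D$ be an integer. Suppose that $C\le D\le s^{1/5}$, that $s^3\le P\le\exp(s^{1/25})$, and that*

$$Cs\log^4P\le N\le\frac1{D^4}\cdot\frac{s}{\eta_{\rm co}(\delta)}.$$

*Then there are distributions $\mathbb P$ and $\mathbb Q$ of $(X,y)$ with the following properties.*

*(i) Under $\mathbb P$, model (2) holds conditionally on $X$ and an $s$-sparse $\beta^0$. Assumption 1 holds with $\kappa=1/8$ with probability at least $0.99$.*

*(ii) There is a polynomial-time test with input $(X,b)$ that behaves as follows, outside events of probability $0.01$. Under $\mathbb P$, it accepts every $b$ with $\|b-\beta^0\|_2\le\delta/120$. Under $\mathbb Q$, it rejects every $b$.*

*(iii) Every $G\in L^2(\mathbb Q)$ that is, for each $y$, a polynomial of degree at most $D$ in $X$ satisfies*

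$$(\mathbb E_{\mathbb P}G-\mathbb E_{\mathbb Q}G)^2\le C\,\frac{s^2}{P}\,\mathbb V_{\mathbb Q}[G].$$

Thus, an estimator with error $\delta/120$ would distinguish two distributions that no such polynomial separates.

## 4 Results for Mode-Invariant Skew-Normal Noise

**Proposition 2.** *Let $f$ be given by (1) with $\sigma=1$. Uniformly in $\alpha\in\mathbb R$, $s$, and $0<\delta\le1$,*

$$\eta_{\rm st}(\delta)\asymp\min\{(1+\alpha^2)\delta^2,\ \delta\},\qquad\eta_{\rm co}(\delta)\asymp\min\{(1+\alpha^2)\delta^2,\ \max(\delta^2,\delta/\sqrt s)\}.$$

Equating these expressions to $s/N$ and restoring the scale gives

$$r_{\rm st}^2:=\frac{\sigma^2s}N\max\Big\{\frac1{1+\alpha^2},\frac sN\Big\},\qquad r_{\rm co}^2:=\frac{\sigma^2s}N\max\Big\{\frac1{1+\alpha^2},\min\Big(1,\frac{s^2}N\Big)\Big\}.$$

Both expressions in Proposition 2 remain non-decreasing after division by $\delta$. Hence Theorems 1–3 yield the following.

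**Corollary 1.** *Let the noise follow (1), and let $N\ge CsL^5$. Constants here may depend on $\kappa$.*

*(i) Under Assumption 1, with probability at least $1-2/(NP)$, the estimator of Theorem 2 has error at most $CL^4r_{\rm st}$, and the estimator (3) has error at most $CL^5r_{\rm co}$.*

*(ii) For the Walsh design with $P\ge s^6$, no estimator guarantees error $c\,r_{\rm st}$ with probability above $6/7$. Guaranteeing error $c\,r_{\rm co}/(2^l\log s)$ with probability $1/2$ takes more than $P^{l/4}/4$ statistical queries.*

Up to logarithms, the linear program therefore obtains the whole benefit of skewness when $N\ge(1+\alpha^2)s^2$. When $N\le s^2$, polynomially many statistical queries obtain none of it. At $N=s^2$ and $\alpha^2\ge s$, the ratio $r_{\rm co}^2/r_{\rm st}^2$ equals $s$.

## 5 Conclusion

We have identified two sample complexities for sparse regression with log-concave noise, $s/\eta_{\rm st}$ and $s/\eta_{\rm co}$. They coincide for symmetric noise and can differ polynomially for skew noise. A single linear program attains the second without knowing the noise.

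The logarithmic factors are not sharp. The lower bounds concern the worst well-conditioned design, so particular designs may be easier. It remains open to derive the computational limit by a reduction from a standard hardness assumption, and to treat noise that is not log-concave, such as a mode-invariant skew-$t$ distribution.

## References

- Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*
- Bickel, P., Ritov, Y., and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
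- Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D., and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*.
- Fujisawa, H. and Abe, T. (2015). A family of skew distributions with mode-invariance through transformation of scale. *Stat. Methodol.*
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.
- Jaeckel, L. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*
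- Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*
- Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.
- Koyama, K., Kawashima, T., and Fujisawa, H. (2024). Sparse modal regression with mode-invariant skew noise. *TMLR*.
- Kunisky, D., Wein, A., and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- Pensia, A., Jog, V., and Loh, P.-L. (2023). Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*.
- Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory*.
- Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *JRSS B*.
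- Wang, L., Peng, B., Bradic, J., Li, R., and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *JASA*.
- Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
- Yi, Y. and Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*.
- Zhang, Y., Wainwright, M., and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## A Preliminary Propositions

We use Hoeffding and Chernoff bounds also for sampling without replacement (Hoeffding, 1963).

Let $\bar F(z):=\Pr(e>z)$. Fix $t>0$ and $q\le1/2$, and let $Y:=tZ+e$. For $v\in(0,1)$, choose $z(v)$ with $\Pr(Y>z(v))=v$, and put

$$p(v):=\Pr(z(v)-t<e\le z(v)),\qquad w(v):=\min(v,1-v).$$

By construction,

$$\bar F(z(v))=v-qp(v),\qquad\bar F(z(v)-t)=v+(1-q)p(v).\tag{7}$$

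We call $m$ a *cut* if $m\in\mathcal M$ or $N-m\in\mathcal M$. The first proposition says that one cut retains the information up to a logarithm. It is a version of the reverse data processing inequality of Pensia et al. (2023).

**Proposition 3.** *The function $p$ is concave, and $p\le w/q$. If $\eta(q,t)\ge\eta$ and $Nq\eta\ge4$, there is a cut $m$ such that $v=m/N$ satisfies*

$$p(v)^2\ge\frac{w(v)\eta}{16qL},\qquad p(v)\ge\frac\eta{16L}.\tag{8}$$

*Proof.* By log-concavity, $f_t/f$ is non-decreasing, and hence so is $\pi(y):=\mathbb E[Z\mid Y=y]$. Computing the covariance of $Z$ and $\mathbb 1\{Y>z(v)\}$ in two ways gives

$$q(1-q)p(v)=\int_0^v(\pi(z(u))-q)\,du.$$

Thus $p$ is concave, vanishes at $0$ and $1$, and satisfies $|p'|\le1/q$. In particular, $p\le w/q$. The same identity gives $\eta(q,t)=q(1-q)\int_0^1p'^2$.

Let $\gamma$ be the maximum of $p/\sqrt w$ on $\{w\ge1/N\}$. Concavity gives $|p'|\le p/w$, so

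$$\eta\le\frac2{Nq}+2q\gamma^2\log N.$$

Hence $\gamma^2\ge\eta/(4qL)$. Move the maximizer toward the nearer endpoint until $Nw\in\mathcal M$. This reduces $w$ by at most a factor of two, and by concavity the same is true of $p$. The first inequality in (8) follows, and the second follows from $w\ge qp$. ∎

The second proposition shows that every large coefficient error separates two groups of observations, drawn from a small family.

**Proposition 4.** *Suppose that Assumption 1 holds. For each $t\in\mathcal T$, there is a family $\mathcal F_t$ of pairs $(I,I')$ of subsets of $\{1,\dots,N\}$, determined by $X$, $s$, $\kappa$, and $t/\delta$, such that*

$$|\mathcal F_t|\le\exp(C\kappa^{-2}sq_tL^2),\qquad|I|\ge c\kappa^2q_tN/L,\qquad|I'|\ge N/2.$$

*Moreover, if $\Delta\in\mathcal K$ and $\|\Delta\|_2\ge7\delta/\kappa$, then $\mu=X\Delta$ satisfies*

$$(\mu_n-\mu_{n'})/t\ge2\qquad\text{for all }n\in I,\ n'\in I'\tag{9}$$

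*for some $t\in\mathcal T$ and some $(I,I')\in\mathcal F_t$.*

*Proof.* Property (9) is preserved when $\Delta$ is scaled up, so assume $\|\Delta\|_2=7\delta/\kappa$. Then $\|\Delta\|_1\le R:=49\sqrt s\,\delta/\kappa$.

We use Maurey's empirical method. The vector $\mu$ is the mean of a random vector whose values are $\pm R$ times columns of $X$. By Hoeffding's inequality, an average of $\lceil2R^2\log(4N)/t^2\rceil$ independent copies is within $|t|$ of $\mu$ in every coordinate with positive probability. There are at most $\exp(C\kappa^{-2}sq_tL^2)$ possible averages $\nu$.

Write a bar for the median of the entries. To each $\nu$, associate

$$I=\{n:(\nu_n-\bar\nu)/t\ge4\},\qquad I'=\{n:(\nu_n-\bar\nu)/t\le0\}.$$

Then $|I'|\ge N/2$. If $\|\nu-\mu\|_\infty\le|t|$, then (9) holds, and $I$ contains $J_t:=\{n:(\mu_n-\bar\mu)/t\ge6\}$.

It remains to find a large $J_t$. By Assumption 1, the indices with $|\mu_n-\bar\mu|\ge6\delta$ contribute at least $13N\delta^2$ to $\sum_n(\mu_n-\bar\mu)^2$. For each such $n$, take the $t$ of largest modulus with $n\in J_t$. Either $|t|\ge|\mu_n-\bar\mu|/12$ or $|t|>\sqrt s\,\delta/4$. Since $|\mu_n-\bar\mu|\le2R$, both cases give $|t|\ge c\kappa|\mu_n-\bar\mu|$.

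Therefore $\sum_tt^2|J_t|\ge c\kappa^2N\delta^2$, and some $t$ has $|J_t|\ge c\kappa^2q_tN/L$. Let $\mathcal F_t$ consist of the pairs in which $I$ has at least this size. ∎

## B Proof of Theorem 1

Put $\eta=\eta_{\rm co}(\delta)$. Let $\tau$ be the uniformly distributed permutation with $e_{\tau(1)}>\dots>e_{\tau(N)}$. For $\mu=X\Delta$, define

$$B_m(\mu):=T_m(e+\mu)-\sum_{j\le m}(e+\mu)_{\tau(j)}\ge0.$$

Since $T_m(-r)=T_{N-m}(r)-\sum_nr_n$, we have

$$\ell(e+\mu)-\ell(e)=g^\top\Delta+B(\mu),\qquad B(\mu):=\sum_{m\in\mathcal M}\frac{B_m(\mu)+B_{N-m}(\mu)}{\sqrt{Nm}},\tag{10}$$

where

$$g=\sum_{j\le N/2}a_j(X_{\tau(j)}-X_{\tau(N+1-j)}),\qquad a_j=\sum_{m\in\mathcal M,\,m\ge j}(Nm)^{-1/2}.$$

**Step 1: the linear term.** Summing a geometric series gives $a_j^2\le12/(Nj)$, so $\sum_ja_j^2\le12L/N$.

A randomly permuted column of $X$ is negatively associated (Joag-Dev & Proschan, 1983). Hence Hoeffding's bound applies to its weighted sums with non-negative weights. Each coordinate of $g$ is the difference of two such sums with equal means. Therefore

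$$\Pr(\|g\|_\infty>\lambda/2)\le4P\exp\Big(-\frac{N(\lambda/4)^2}{24L}\Big)\le4Pe^{-4L}.$$

**Step 2: a short window of order statistics.** The variables $U_j:=\bar F(e_{\tau(j)})$ are uniform order statistics. Put $U_0=0$ and $U_{N+1}=1$. By Chernoff's bound, outside an event of probability $(N+2)^2e^{-5L}$,

$$\frac{j-i}{2N}\le U_j-U_i\le\frac{2(j-i)}N\qquad\text{whenever }j-i\ge30L.\tag{11}$$

Fix $t\in\mathcal T$. We treat $t>0$. The case $t<0$ follows by replacing $(e,\mu)$ with $(-e,-\mu)$, which preserves $B$ and (11).

Let $q=q_t$, and take $m$ from Proposition 3. Write $v=m/N$, $p=p(v)$, and $w=w(v)$. Define

$$k_1=\lfloor Nqp/5\rfloor,\qquad k_2=\lfloor Np/10\rfloor.$$

By (7), $k_1\le m$ and $k_2\le N-m$. By (6), (8), and $q\ge2/s$, both $k_1$ and $k_2$ exceed $30L$.

On (11), we have $U_m\ge v/2$ and $1-U_m\ge(1-v)/2$. Concavity then gives $p(U_m)\ge p/2$. We also have

$$U_m-U_{m-k_1}<qp/2,\qquad U_{m+k_2}-U_m<p/4.$$

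Consider the index sets

$$W_1=\tau(\{m-k_1+1,\dots,m\}),\qquad W_2=\tau(\{m+1,\dots,m+k_2\}).$$

Applying (7) at the level $U_m$ shows that all the noises indexed by $W_1\cup W_2$ lie in one interval of length $t$.

**Step 3: exchanging observations.** The numbers $m,k_1,k_2$ are deterministic, so each $W_i$ is a uniform subset of size $k_i$. Put

$$k_*:=\kappa^2Nqp/L.$$

For a fixed $(I,I')\in\mathcal F_t$, Chernoff's bound gives

$$|W_2\cap I|\ge ck_*,\qquad|W_1\cap I'|\ge ck_*\tag{12}$$

outside an event of probability $2e^{-ck_*}$.

By (8), $k_*\ge\kappa^2Nq\eta/(16L^2)$. By (6), this is a large multiple of $\kappa^{-2}sqL^2$. Since $sq\ge2$, a union bound makes (12) hold for all $t$ and all pairs, outside an event of probability $1/(3NP)$.

Suppose now that $\mu$ satisfies (9). For $n\in W_2\cap I$ and $n'\in W_1\cap I'$,

$$(e_n+\mu_n)-(e_{n'}+\mu_{n'})\ge-t+2t=t.$$

In the set $\tau(\{1,\dots,m\})$, replace at least $ck_*$ such indices $n'$ by distinct indices $n$. This shows that $B_m(\mu)\ge ctk_*$. Using (8) and $t\sqrt q=\delta/\sqrt2$, we obtain

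$$B(\mu)\ge\frac{ctk_*}{N\sqrt w}=\frac{c\kappa^2tqp}{L\sqrt w}\ge\frac{c\kappa^2\delta\sqrt\eta}{L^{3/2}}.\tag{13}$$

By Proposition 4, the final bound in (13) holds for all $\Delta\in\mathcal K$ with $\|\Delta\|_2\ge7\delta/\kappa$.

**Step 4: conclusion.** The excluded events have total probability at most $1/(NP)$. Outside them, suppose that $\|\hat\beta-\beta^0\|_2>7\delta/\kappa$. Choose $b$ on the segment between $\beta^0$ and $\hat\beta$ so that $\Delta=\beta^0-b$ has norm $7\delta/\kappa$.

By convexity, the objective at $b$ is at most that at $\beta^0$. Let $S$ be the support of $\beta^0$. Then (10) and Step 1 give

$$B(X\Delta)+\frac\lambda2\|\Delta_{S^c}\|_1\le\frac{3\lambda}2\|\Delta_S\|_1.$$

Thus $\Delta\in\mathcal K$ and $B(X\Delta)\le CL\delta\sqrt{s/N}/\kappa$. Under (6), this contradicts (13). ∎

## C Proof of Theorem 2

**(i)** Let $u_t:=C\kappa^{-2}sq_tL^2$ with $C$ sufficiently large. Call $b$ *admissible* if the following holds for every cut $m$, with $v=m/N$. There is $a\in\mathbb R$ such that, for every $t\in\mathcal T$ and every set $J$ occurring in a pair of $\mathcal F_t$,

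$$\big|\#\{n\in J:y_n-X_n^\top b>a\}-v|J|\big|\le2\sqrt{w(v)|J|u_t}+u_t.\tag{14}$$

The estimator is any admissible $s$-sparse vector, or zero if there is none. This definition involves neither $f$ nor $\delta$.

Apply Proposition 3 with the pair $(1/2,\delta)$ and $\eta=\eta_{\rm st}(\delta)$. Let $v,p,w,z$ be the values at the resulting cut. Then

$$\bar F(z)=v-p/2,\qquad\bar F(z-\delta)=v+p/2,\qquad p\le2w.$$

By Bernstein's inequality and a union bound, the following statements hold together with probability at least $1-1/(NP)$.

- The vector $\beta^0$ is admissible, with each $a$ taken to be the corresponding noise quantile.
- For all $t$ and $J$, the counts $\#\{n\in J:e_n>z\}$ and $\#\{n\in J:e_n>z-\delta\}$ differ from their means by at most $2\sqrt{w|J|u_t}+u_t$.

Suppose that an admissible $s$-sparse $b$ has error greater than $7\delta/\kappa$. The vector $\Delta=\beta^0-b$ is $2s$-sparse, so it belongs to $\mathcal K$. Proposition 4 provides $t$ and two sets satisfying (9). Name them $J_+$ and $J_-$ so that $\min_{J_+}\mu\ge\max_{J_-}\mu+\delta$.

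For the number $a$ in (14), either $a-\mu_n\le z-\delta$ throughout $J_+$, or $a-\mu_n\ge z$ throughout $J_-$. Comparing (14) with the corresponding count above shows that one of the two sets satisfies

$$p|J|/2\le4\sqrt{w|J|u_t}+2u_t.$$

By (8), this gives $|J|\le Cu_t(w/p^2+1/p)\le Cu_tL/\eta$. Both sets have size at least $c\kappa^2q_tN/L$, which contradicts the assumed lower bound on $N$.

**(ii)** Let $K=2^k\in(s/2,s]$. For $g:\mathbb F_2^k\to\{0,1\}$, consider the regression function

$$\delta(-1)^{\xi_{k+1}}g(\xi_1,\dots,\xi_k).$$

It is a combination of at most $K$ features. Let $\beta_g$ be its coefficient vector. By Parseval's identity, $\|\beta_g-\beta_{g'}\|_2^2=\delta^2d_H(g,g')/K$, where $d_H$ is the Hamming distance.

If $d_H(g,g')=1$, the squared Hellinger distance between the two samples is at most $NH^2(\delta)/K\le1/4$, by (5). Their total variation distance is therefore at most $1/2$.

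Take $g$ uniformly at random, and let $\beta_{\hat g}$ be the vector nearest to the estimate. Assouad's lemma gives $\mathbb E[d_H(\hat g,g)]\ge K/4$. Hence $d_H(\hat g,g)\ge K/8$ with probability at least $1/7$. On this event, the error is at least $\delta/(2\sqrt8)>\delta/6$. ∎

## D Proof of Theorem 3

We use the pairwise correlation method of Feldman et al. (2017). Let $t$ attain $\eta:=\eta_{\rm co}(\delta)$, and let $q=q_t$ and $K=2^k\in(s/2,s]$. Then $qK$ is a positive integer.

**Construction.** Apply Hoeffding's inequality to a uniformly random subset of $\mathbb F_2^k$ of size $qK$. A union bound yields a function $g:\mathbb F_2^k\to\{0,1\}$ with mean $q$ whose Fourier coefficients satisfy

$$\hat g(a)^2\le2q\log(4K)/K\qquad(a\ne0).$$

For a uniformly random surjective linear map $A:\mathbb F_2^d\to\mathbb F_2^k$, put $Z_A=g(A\xi)$. The function $t(Z_A-q)$ has a coefficient vector $\beta_A$ supported on the row space of $A$. In particular, $\beta_A$ is $s$-sparse.

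Add the known constant $tq$ to the outcome, so that it becomes $tZ_A+e$. Let $\mathbb Q$ be the law under which the outcome is independent of $\xi$ and has density $\bar f=(1-q)f+qf_t$. The likelihood ratio of one observation with respect to $\mathbb Q$ is $1+R_A$, where $R_A=(Z_A-q)(f_t-f)/\bar f$. By (4),

$$\langle R_A,R_{A'}\rangle_{\mathbb Q}=\eta\operatorname{Corr}(Z_A,Z_{A'}).$$

Let $A,A'$ be independent, and let $j$ be the dimension of the intersection of their row spaces. Any fixed $l$ independent vectors lie in the row space of $A'$ with probability at most $(K/P)^l$. Hence $\Pr(j\ge l)\le(s^2/P)^l$.

If $j<l$, Parseval's identity and the assumption on $N$ give

$$|\langle R_A,R_{A'}\rangle_{\mathbb Q}|\le\eta\,\frac{2^{l+2}\log(4s)}s\le\frac1{4N}.$$

**One query.** Let $p_0=\mathbb E_{\mathbb Q}[\varphi]$, and let $p_A$ be the expectation of $\varphi$ under $A$. If $p_0$ is not a valid answer under $A$, then

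$$\mathbb V_{\mathbb Q}[\varphi]\le p_0(1-p_0)\le p_A(1-p_A)+|p_A-p_0|<2N(p_A-p_0)^2.$$

Thus the standardized query has an inner product of modulus at least $(2N)^{-1/2}$ with $R_A$.

Let $\omega$ be the probability of the set of such $A$. Integrate $R_A$ over this set, multiplied by the sign of that inner product. The Cauchy–Schwarz inequality gives

$$\frac{\omega^2}{2N}\le\frac{\omega^2}{4N}+\eta\Big(\frac{s^2}P\Big)^l.$$

Since $4N\eta\le s$ and $P\ge s^6$, we obtain $\omega\le P^{-l/4}$.

**The whole algorithm.** Let the oracle return $p_0$ whenever this is valid. Fix the internal randomness of the algorithm, and let $b$ be its output when all answers are expectations under $\mathbb Q$. With probability at least $3/4$ over $A$, all these answers are valid, and the actual output is $b$.

If $j=0$, then $\|\beta_A-\beta_{A'}\|_2^2=2t^2q(1-q)\ge\delta^2/2$. In that case, the two vectors cannot both be within $\delta/3$ of $b$. Hence

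$$\Pr(\|b-\beta_A\|_2\le\delta/3)^2\le\Pr(j\ge1)\le s^2/P.$$

The average success probability is at most $1/4+s/\sqrt P<1/3$. ∎

## E Proof of Theorem 4

We hide a direction in which the design takes only two values. Planting a non-Gaussian direction follows Diakonikolas et al. (2017). We also repeat the rows, so that the design does not reveal this direction when $N$ is large.

### E.1 Repeated Observations

**Proposition 5.** *Let $\eta=\eta(q,t)$. Let $\eta_m$ be the correlation ratio of $Z$ given $tZ+e_1,\dots,tZ+e_m$. If $m=1$ or $m\eta\le4q$, then $\eta_m\le Cm\eta$.*

*Proof.* The case $m=1$ is immediate. Otherwise, let $F_0,F_1,F_*$ be the $m$-fold products of $f$, $f_t$, and $\bar f=(1-q)f+qf_t$.

By (4), $\chi^2(f_t\|\bar f)\le\eta/q$ and $\chi^2(f\|\bar f)\le2q\eta$. Since $m\eta\le4q$, tensorization gives

$$\int\frac{(F_1-F_0)^2}{F_*}\le\frac{Cm\eta}q,\qquad\int(\sqrt{F_*}-\sqrt{F_0})^2\le Cmq\eta.$$

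Let $\pi$ be the posterior mean of $Z$. Then $\int(\pi-q)(F_1-F_0)=\eta_m$ and $\int(\pi-q)^2F_0\le q\eta_m$. Since $F_*\le2F_0+2(\sqrt{F_*}-\sqrt{F_0})^2$, the Cauchy–Schwarz inequality gives

$$\eta_m^2\le(2q\eta_m+Cmq\eta)\,\frac{Cm\eta}q.$$

This implies the claim. ∎

### E.2 Construction and Proof of (i)

Let $t$ attain $\eta_{\rm co}(\delta)$, and let $q=\max\{q_t,1/\lfloor s/D\rfloor\}$. Then $1/q$ is an integer and $D/s\le q\le Dq_t$. Since $\eta(q,t)/q$ is non-increasing in $q$, the number $\eta:=\eta(q,t)$ satisfies

$$N\eta\le s/D^3.\tag{15}$$

Let $k$ be the largest even integer not exceeding $s$, and let $a=\lceil\sqrt{kq}/2\rceil$. Since $kq\ge D/2$ is large, we have $kq\le4a^2\le2kq$. For $z\in\{0,1\}$, define the even integer $a_z=2a(z-q)/q$. Then

$$\mathbb E[a_Z]=0,\qquad k/2\le\mathbb E[a_Z^2]\le2k,\qquad(a_z/k)^2\le4/D.\tag{16}$$

Let $M=\min\{N,\lfloor s^2/D^4\rfloor\}$. The assumptions imply $M\ge Cs\log^4P$. Under $\mathbb P$, generate the data as follows.

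1. Draw a uniformly random set $S$ of $k$ features.
2. Independently for $i=1,\dots,M$, draw a Bernoulli variable $Z_i$ with mean $q$. Then draw $x_i$ uniformly from $\{x\in\{\pm1\}^P:\sum_{p\in S}x_p=a_{Z_i}\}$.
3. Use $x_i$ as a row of the design $m_i$ times, where the fixed numbers $m_i\in\{\lfloor N/M\rfloor,\lceil N/M\rceil\}$ sum to $N$.
4. Generate the outcomes from (2) with $\beta^0=(tq/2a)\mathbf 1_S$.

Then $x_i^\top\beta^0=t(Z_i-q)$. Under $\mathbb Q$, the outcomes have the same joint law as under $\mathbb P$. The vectors $x_i$ are instead i.i.d. uniform on $\{\pm1\}^P$ and independent of the outcomes.

Given $S$, the vector $x_i$ has mean zero under $\mathbb P$. By exchangeability on $S$, the eigenvalues of its covariance are

$$1,\qquad\mathbb E[a_Z^2]/k,\qquad(k-\mathbb E[a_Z^2]/k)/(k-1).$$

All of them lie in $[1/2,2]$. Applying (RZ) to $x_1,\dots,x_M$ and using $m_i\ge N/(2M)$ proves (i).

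### E.3 Proof of (ii)

Let $\hat S$ index the $k$ entries of $b$ with largest modulus. The test accepts if, for more than half of the indices $i$, the sum $\sum_{p\in\hat S}x_{ip}$ is within $\sqrt k/10$ of $a_0$ or $a_1$.

Consider first a fixed set $S'$ of size $k$ in place of $\hat S$.

- Under $\mathbb Q$, every value of the sum has probability at most $k^{-1/2}$. A row therefore passes with probability at most $1/5+2/\sqrt k\le1/4$.
- Under $\mathbb P$, if $|S'\triangle S|\le k/900$, the difference of the sums over $S'$ and $S$ has second moment at most $k/450$. By Chebyshev's inequality, a row passes with probability at least $3/4$.

By Hoeffding's inequality, the decision is correct for all these sets simultaneously, outside an event of probability $P^ke^{-M/8}\le0.01$.

Finally, the non-zero entries of $\beta^0$ have a common modulus $b_0$, and $kb_0^2\ge qt^2/2\ge\delta^2/4$. Pair the elements of $S\setminus\hat S$ with those of $\hat S\setminus S$. Each pair contributes at least $b_0^2/2$ to $\|b-\beta^0\|_2^2$. Thus $\|b-\beta^0\|_2\le\delta/120$ implies $|\hat S\triangle S|\le k/900$, which proves (ii).

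### E.4 Proof of (iii)

Let $K_j(z)$ be the conditional mean, given $Z_i=z$, of a product of $j$ distinct coordinates of $x_i$ in $S$. Multiplying this product by $\sum_{p\in S}x_{ip}$ gives

$$a_zK_j(z)=jK_{j-1}(z)+(k-j)K_{j+1}(z).$$

By induction, $|K_j(z)|\le\theta_z^j$ for $j\le D$, where $\theta_z=2|a_z|/k+\sqrt{2D/k}$. By (16),

$$\theta_z^2\le C/D,\qquad\mathbb E[\theta_Z^2]\le CD/s.$$

It follows that

$$(\mathbb E[K_j(Z)])^2\le\Big(\frac CD\Big)^{j-2}\Big(\frac{CD}s\Big)^2\quad(j\ge2),\qquad\mathbb V[K_j(Z)]\le\Big(\frac CD\Big)^{j-1}\frac{CD}s\quad(j\ge1).$$

We also have $\mathbb E[K_1(Z)]=0$.

Let $y^{(i)}$ be the outcomes attached to $x_i$. Every function of $Z_i$ is affine in $Z_i$, so

$$\mathbb E\big[\mathbb E[K_j(Z_i)\mid y^{(i)}]^2\big]=(\mathbb E[K_j(Z)])^2+\eta_{m_i}\mathbb V[K_j(Z)].$$

Using $\binom Dj\le D^j/j!$, we obtain

$$\zeta_i:=\sum_{j=1}^D\binom Dj\mathbb E\big[\mathbb E[K_j(Z_i)\mid y^{(i)}]^2\big]\le C\Big(\frac{D^4}{s^2}+\frac{D^2\eta_{m_i}}s\Big).$$

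If $m_i>1$, then $M\ge s^2/(2D^4)$, and (15) gives $m_i\eta\le2N\eta/M\le4D/s\le4q$. Proposition 5 therefore applies to every $i$, and

$$\sum_i\zeta_i\le C\Big(\frac{MD^4}{s^2}+\frac{D^2N\eta}s\Big)\le C.$$

Expand $G=\sum_{|E|\le D}G_E(y)x^E$, where $E$ ranges over sets of pairs $(i,p)$ and $x^E=\prod_{(i,p)\in E}x_{ip}$. Under $\mathbb Q$, these monomials are orthonormal and independent of $y$. The law of $y$ is the same under both distributions. Hence

$$(\mathbb E_{\mathbb P}G-\mathbb E_{\mathbb Q}G)^2\le\mathbb V_{\mathbb Q}[G]\sum_{1\le|E|\le D}\mathbb E\big[\mathbb E_{\mathbb P}[x^E\mid y]^2\big].$$

Let $V$ be the set of columns used by $E$, and let $j_i$ be its number of entries in row $i$. Since $S$ is independent of $(Z,y)$,

$$\mathbb E_{\mathbb P}[x^E\mid y]=\Pr(V\subset S)\prod_i\mathbb E[K_{j_i}(Z_i)\mid y^{(i)}].$$

Grouping the sets $E$ by $V$ bounds the sum over $E$ by

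$$\sum_{u=1}^D\binom Pu\Big(\frac kP\Big)^{2u}\prod_i(1+\zeta_i)\le C(e^{k^2/P}-1)\le\frac{Cs^2}P.\qquad∎$$

## F Proof of Propositions

### F.1 Proof of Proposition 1

The first claim holds because $\delta\in\mathcal T$. For the second, let $w_t(x)=f(x+t)/f(x)$ on $\{f>0\}$, and put

$$R_\pm=\int(1-w_{\pm\delta})_+^2f.$$

In (4), bound the sum of the two densities below by their maximum. This gives $\eta_{\rm st}(\delta)\le(R_++R_-)/2$.

Let $t=K\delta$ with $K\ge1$, and let $q=1/(2K^2)$. By (4),

$$\eta(q,t)\ge\frac12\int\frac{q(1-w_t)^2}{w_t+q}f.$$

Log-concavity gives $w_t\le w_\delta^K$. At a point where $w_\delta<1$, there are two cases.

- If $w_t\le q$, the fraction is at least $(1-w_\delta)^2/2$.
- If $w_t>q$, use $(1-w)^2/w\ge\log^2w$. The fraction is at least $(q/2)\log^2w_t\ge(\log^2w_\delta)/4\ge(1-w_\delta)^2/4$.

Thus $\eta(q,t)\ge R_+/8$, and similarly $\eta(q,-t)\ge R_-/8$. For symmetric $f$, we have $R_+=R_-$. ∎

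### F.2 Proof of Proposition 2

By reflection, assume $\alpha\ge0$. Put $\Lambda=1+\alpha^2$, $V=-\log f$, $v=r_\alpha(y)$, and

$$h(v)=\frac{\rho_\alpha\alpha v}{\sqrt{1+\alpha^2v^2}}.$$

Then $f(y)\,dy=\phi(v)(1+h(v))\,dv$ and $V'(y)=v/(1+h(v))$. Since $(1-x^2)/2\le1-x\le1-x^2$ on $[0,1]$, and $e^{-\alpha^2}\le1/\Lambda$,

$$\frac1{2(1+\alpha^2v^2)}\le1+h(v)\le2,\qquad1+h(v)\le\frac2\Lambda\quad\text{for }v\le-1.\tag{17}$$

In particular, $\mathbb E[e^2]\le8$. The Fisher information $\mathcal I=\int v^2\phi(v)/(1+h(v))\,dv$ is at most $6\Lambda$.

**Upper bound.** Let $0<t\le1$. On $\{f_t\le f\}$,

$$(f-f_t)^2/f\le\min\{f-f_t,\ 4(\sqrt f-\sqrt{f_t})^2\}.$$

This set contributes at most $\min\{tf(0),\,t^2\mathcal I\}$ to $\chi^2(f_t\|f)$.

On $\{f_t>f\}$, we have $y>0$ and $f_t/f\le e^{tV'(y)}\le e^{tv}$. This set contributes at most $2\int_0^\infty(e^{tv}-1)^2\phi(v)\,dv\le Ct^2$. Hence

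$$\chi^2(f_t\|f)\le C\min\{\Lambda t^2,t\}\qquad(0<t\le1).\tag{18}$$

**Lower bound.** By (17), the region $v\le-1$ has probability at least $c/\Lambda$, and $f_t\le e^{-\Lambda t/2}f$ there. Thus $H^2(t)\ge c\Lambda t^2$ for $0<t\le1/\Lambda$.

The affinity $1-H^2(t)/2=\int\sqrt{ff_t}$ is even in $t$ and equals one at $t=0$. It is log-concave, because marginals of log-concave functions are log-concave. For $t\ge1/\Lambda$, it is therefore at most $(1-c/\Lambda)^{\Lambda t}\le e^{-ct}$. Hence

$$H^2(t)\ge c\min\{\Lambda t^2,|t|\}\qquad(|t|\le1).\tag{19}$$

**Conclusion.** Equations (5), (18), and (19) give the formula for $\eta_{\rm st}$. They also show that

$$\eta(q_t,t)\ge c\delta^2\min\{\Lambda,1/|t|\}\qquad(t\in\mathcal T,\ |t|\le1),$$

with a matching upper bound when $t>0$.

For $|t|>1$, a correlation ratio is at least the squared linear correlation. Therefore

$$\eta(q_t,t)\ge\frac{q_t(1-q_t)t^2}{8+q_t(1-q_t)t^2}\ge c\delta^2.$$

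Up to a constant factor, the minimum over $\mathcal T$ is thus attained at the largest $t\le1$. This $t$ has order $\min\{1,\sqrt s\,\delta\}$, which gives the formula for $\eta_{\rm co}$. ∎
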